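\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\RN}{\widehat{\mathcal{R}}_N}
\newcommand{\Rv}{\widehat{\mathcal{R}}_v}
\newcommand{\fs}{f^{\star}}
\newcommand{\rs}{r^{\star}}
\newcommand{\fh}{\hat f}
\newcommand{\lh}{\hat\lambda}
\newcommand{\ab}{\bar\alpha}
\newcommand{\Pih}{\widehat\Pi}
\newcommand{\Phih}{\widehat\Phi}
\newcommand{\eps}{\varepsilon}
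\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Clip}{Clip}
\DeclareMathOperator{\pen}{pen}

\title{\bfseries Hellinger Decision Trees with Forced Splits:\\
Sharp Rates for Heavy-Tailed Density Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Newton boosting of trees under the balanced Hellinger risk estimates a log density ratio directly from two samples. Liu and Guo (2026) bounded its excess risk by $N^{-2\ab/(2\ab+1)}$ times a power of $\log N$, where $\ab$ is the effective H\"older smoothness. They assume sub-exponential tails for the ratio, its reciprocal and the inputs, and they assume that every boosting iteration makes a fixed amount of progress. We show that forcing the top splits of each tree by a rule based on sample counts, together with a minimum leaf size and leafwise clipping, removes both the progress assumption and the logarithm. In every dimension $d\ge2$ it also removes the tail condition on the ratio, and a polynomial moment of the inputs suffices. In general, if the inputs have $\kappa$ moments, the ratio has $s$ moments, and the H\"older constant grows with exponent $\zeta$, the expected excess risk is $O(N^{-2\ab/(2\ab+1)})$ whenever $2\zeta/\kappa+(\ab-1/2)_+/s<1$. No estimator has this rate when the left-hand side exceeds one. In that range we determine the minimax exponent, and the same algorithm attains it. A validation step recovers the first rate without knowledge of the smoothness or the moments.

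\medskip\noindent\textbf{Keywords:} Density ratio estimation, Hellinger risk, Newton boosting, heavy tails, minimax rates
\end{abstract}

\section{Introduction}

The density ratio $\rs=\mathrm dP/\mathrm dQ$ is the weight that makes a sample from $Q$ representative of $P$. It is needed to correct covariate shift and to locate the differences between two populations, and it can be learned without learning either density \citep{Sugiyama}. One way to do so is to fit $\fs=\log\rs$ by a sum of trees under the balanced Hellinger risk, as proposed by \citet{Awaya}.

\citet[Theorem~5 and Corollary~6]{LG} gave a finite-sample analysis of the output of Newton boosting for this risk. Suppose that $\fs$ is locally $\alpha_j$-H\"older in coordinate $j$, with a constant of order $u^\zeta$ on $[-u,u]^d$, and put $\ab^{-1}=\sum_j\alpha_j^{-1}$. With $N$ observations from each distribution, their high-probability bound on the excess risk is of order
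\begin{equation}\label{eq:LG}
N^{-\gamma}(\log N)^{\frac{7\ab+2\zeta+1/2}{2\ab+1}},
\qquad \gamma=\frac{2\ab}{2\ab+1}.
\end{equation}

Three hypotheses limit this result. The first concerns the training trajectory: each greedy tree must close a fixed fraction of the gap to a comparison tree. Liu and Guo ask whether the rate can be obtained from conditions on the data and the algorithm alone. The second requires $\rs$ and $1/\rs$ themselves to be sub-exponential, which fails for every pair of distinct Gaussian distributions. The third requires sub-exponential inputs.

The role of the second hypothesis can be seen from a rough calculation. In a region where $\fs\approx b\gg1$, the second sample has about $Ne^{-b}$ observations. The squared error of an estimate of $\fs$ there is of order $(Ne^{-b})^{-\gamma}$ if the resolution suits this sample size. The Hellinger risk gives the region weight $e^{-b/2}$, and the product $N^{-\gamma}e^{(\gamma-1/2)b}$ does not grow with $b$ when $\gamma\le1/2$. Large ratios should therefore cost nothing, provided that the leaves are coarser where one sample is scarce. We modify the algorithm so that they are.

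\medskip\noindent\textbf{Contributions.}
\begin{enumerate}
\item \textbf{An optimization analysis without a progress assumption.} We compare the boosting trajectory with a scalar Newton recursion. If all trees refine a common partition, the empirical risk catches up geometrically with that of any bounded function constant on its cells, whatever further splits are made (Theorem~\ref{thm:decrease}). A quantitative version controls the population error caused by these further splits (Theorem~\ref{thm:opt}).

\item \textbf{The rate $N^{-\gamma}$ under weak tail conditions.} Theorem~\ref{thm:main} is a finite-sample bound that assumes only smoothness. It gives the rate $N^{-\gamma}$, with no logarithm, under a polynomial moment condition (Corollary~\ref{cor:rate}). For $d\ge2$ this condition does not involve the tails of the ratio. Validation preserves the rate when the parameters are unknown (Theorem~\ref{thm:val}).

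\item \textbf{Matching lower bounds.} Theorem~\ref{thm:lower} shows that the rate and the moment threshold are both sharp, and identifies the minimax exponent for every order of moments.
\end{enumerate}

\noindent\textbf{Paper organization.} Section~\ref{sec:alg} presents the risk and the algorithm. Section~\ref{sec:main} bounds the estimation, approximation and optimization errors, combines them, and states the lower bounds. Section~\ref{sec:related} discusses earlier work and open questions. The proofs are in Appendix~\ref{sec:proofs}.

\section{Problem Formulation and Algorithm}\label{sec:alg}

We recall the setting of \citet{LG} and then describe our changes to their training procedure.

\subsection{Balanced Hellinger Risk}

Let $P$ and $Q$ be mutually absolutely continuous distributions on $\R^d$, with densities $p$ and $q$ relative to a measure $\mu$. Atoms are allowed. The data are independent observations $X_1,\dots,X_N\sim P$ and $X_1',\dots,X_N'\sim Q$, where $N\ge2$, with empirical distributions $P_N$ and $Q_N$. The risk and its empirical version are
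\[
\cR[f]=\tfrac12\E_P e^{-f/2}+\tfrac12\E_Q e^{f/2},\qquad
\RN[f]=\tfrac12\E_{P_N} e^{-f/2}+\tfrac12\E_{Q_N} e^{f/2}.
\]
Put $\mathrm dW=\sqrt{pq}\dd\mu$ and $\varphi(x)=\cosh(x/2)-1\ge x^2/8$. The excess risk is
\begin{equation}\label{eq:excess}
\cE[f]=\cR[f]-\cR[\fs]=\int\varphi(f-\fs)\dd W .
\end{equation}
We write $\Clip_B$ for the projection onto $[-B,B]$. A \emph{box} is a product of intervals.

\subsection{Forced Splits and Newton Boosting}

\noindent\textbf{Cells.} Fix $\alpha\in(0,1]^d$ and $\zeta>0$. Shell $0$ is $(-1,1]^d$, and shell $i\ge1$ is $(-2^i,2^i]^d\setminus(-2^{i-1},2^{i-1}]^d$. Cut each shell $i\ge1$ into $2d$ boxes by removing two slabs per coordinate. For $\ell\ge0$, divide side $j$ of each box of shell $i$ into $2^{\lceil(\zeta i+\ell)/\alpha_j\rceil}$ equal half-open intervals. The resulting boxes are the \emph{cells of level $\ell$}, and they form a partition $\cD_\ell$ of $\R^d$. These partitions are nested. A cell has at most $2^{d+1/\ab}$ children, a cell of level $0$ contains at most $2^{d+\ell/\ab}$ cells of level $\ell$, and shell $i$ contains at most $2d\,2^{d+\zeta i/\ab}$ cells of level $0$.

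\medskip\noindent\textbf{The base partition.} For a cell $A$, let
\[
n_A=NP_N(A),\quad m_A=NQ_N(A),\quad k_A=\min\{n_A,m_A\},\quad
\lh_A=\log\frac{n_A\vee1}{m_A\vee1}.
\]
Given a threshold $z\ge2$, start from $\cD_0$ and replace a cell $A$ of level $\ell$ by its children whenever
\begin{equation}\label{eq:rule}
k_A\ge z4^{\ell}.
\end{equation}
The result is the \emph{base partition} $\Pih$. Its resolution is governed by the locally scarcer sample.

\medskip\noindent\textbf{Boosting.} Given the current function $\fh_t$, a box $R$ has weighted masses and Newton value
\begin{equation}\label{eq:newton}
\begin{gathered}
a_t(R)=\E_{P_N}[\one_Re^{-\fh_t/2}],\qquad b_t(R)=\E_{Q_N}[\one_Re^{\fh_t/2}],\\
\theta_t(R)=2\,\frac{a_t(R)-b_t(R)}{a_t(R)+b_t(R)}
=2\tanh\Big(\frac12\log\frac{a_t(R)}{b_t(R)}\Big),
\end{gathered}
\end{equation}
with $\theta_t(R)=0$ if $R$ contains no observation. The gain of a split is the increase it produces in $\sum_R(a_t(R)-b_t(R))^2/(4a_t(R)+4b_t(R))$, the sum being over leaves. These are the values and gains used by \citet{LG}.

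Every tree starts from $\Pih$. In the last $K_1$ of the $K$ iterations it is then grown greedily, using any finite sets of allowed split points. Both $K_1=0$ and $K_1=K$ are permitted. Given $0<\eta\le1/2$, a split inside $A\in\Pih$ is \emph{admissible} if each child keeps at least $\max\{z^4,\eta n_A\}$ observations of the first sample and $\max\{z^4,\eta m_A\}$ of the second. The final function is clipped to within $1$ of $\lh_A$ on each $A\in\Pih$. Although $\Pih$ is countably infinite, all trees vanish on its empty leaves, so they are finite axis-aligned trees.

\begin{algorithm}[ht]
\caption{Hellinger boosting with forced splits}\label{alg}
\begin{algorithmic}[1]
\Require Two samples; $\alpha,\zeta,z,\eta$; learning rate $0<\nu\le1$; integers $K\ge K_1\ge0$; allowed split points; a limit on the number of greedy splits per tree
\State Build $\Pih$ by \eqref{eq:rule} and set $\fh_0\gets0$.
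\For{$t=0,\dots,K-1$}
\State $\Pih_t\gets\Pih$.
\If{$t\ge K-K_1$}
\State Apply the admissible split of largest gain to $\Pih_t$, and repeat until no gain is positive or the limit is reached.
\EndIf
\State $\fh_{t+1}\gets\fh_t+\nu\sum_{R\in\Pih_t}\theta_t(R)\one_R$.
\EndFor
\State \Return $\fh=\sum_{A\in\Pih}\big(\lh_A+\Clip_1(\fh_K-\lh_A)\big)\one_A$ and $\hat r=e^{\fh}$.
\end{algorithmic}
\end{algorithm}

Throughout, the tuning parameters satisfy
\begin{equation}\label{eq:tuning}
\nu K\ge\tfrac12\log N,\qquad z\ge\max\{2,\ \nu K_1/\eta^2\},
\end{equation}
and we write $\tau=z/N$. Thus $z$ can be constant when $\nu K_1/\eta^2$ is bounded. If every tree is grown greedily, with $K_1=K=\lceil(\log N)/(2\nu)\rceil$ and $\eta$ fixed, then $z$ can be of order $\log N$. Nothing is required of the allowed split points or of the limit on splits.

\section{Main Results}\label{sec:main}

We decompose the excess risk on each leaf of $\Pih$, bound the three resulting terms, and sum over leaves. Constants $C,c>0$ may change from line to line. They depend only on $d$ and the constants in the assumptions in force, and not on $N$, $\delta$, $\nu$, $K$, $K_1$, $\eta$ or $z$.

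\subsection{Assumptions and Error Decomposition}

Fix a constant $M>2$.

\begin{assumption}[Moments of the density ratio]\label{as:ratio}
For some $s\ge0$, $\E_P(\rs)^s+\E_Q(\rs)^{-s}\le M$.
\end{assumption}

Every pair $(P,Q)$ satisfies Assumption~\ref{as:ratio} with $s=0$.

\begin{assumption}[Moments of the inputs]\label{as:input}
For some $\kappa>0$, $\E_P\|X\|_\infty^\kappa+\E_Q\|X'\|_\infty^\kappa\le M$.
\end{assumption}

The tail assumptions of \citet{LG} imply these two for every $s$ and $\kappa$, with a suitable $M$.

\begin{assumption}[Local smoothness]\label{as:smooth}
There are $\alpha\in(0,1]^d$, $H_0>0$, $\zeta\ge\max_j\alpha_j$ and a version of $\fs$ on $\R^d$ such that, for all $u>0$ and $x,y\in[-u,u]^d$,
\[
|\fs(x)-\fs(y)|\le H_0(1+u)^\zeta\sum_{j=1}^d\Big(\frac{|x^{(j)}-y^{(j)}|}{2u}\Big)^{\alpha_j}.
\]
\end{assumption}

This is their smoothness assumption. Requiring $\zeta\ge\max_j\alpha_j$ excludes no function, because $\zeta$ can be increased. Moreover, if the inequality holds with $\zeta<\alpha_j$, then letting $u\to\infty$ shows that $\fs$ does not depend on coordinate $j$. Until Theorem~\ref{thm:val}, the algorithm is run with the $\alpha$ and $\zeta$ of this assumption.

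Cells of probability zero are ignored. For any other cell $A$, let $p_A^+$ and $p_A^-$ be the larger and the smaller of $P(A)$ and $Q(A)$, and set
\[
w_A=\sqrt{P(A)Q(A)},\qquad \lambda_A=\log\frac{P(A)}{Q(A)},\qquad o_A=\sup_A|\fs-\lambda_A|.
\]
Then $W(A)\le w_A$ by the Cauchy--Schwarz inequality. Assumption~\ref{as:smooth} with $u=2^i$ shows that $\fs$ oscillates by at most $H2^{-\ell}$ on a cell of level $\ell$ in shell $i$, where $H=d2^\zeta H_0$. Since $e^{\lambda_A}$ is an average of $e^{\fs}$ over $A$,
\begin{equation}\label{eq:osc}
o_A\le H2^{-\ell},\qquad A\in\cD_\ell .
\end{equation}
The identity $\cosh(x+y)+\cosh(x-y)=2\cosh x\cosh y$ gives
\begin{equation}\label{eq:phi}
\varphi(x+y)\le2\varphi(x)+2\varphi(y)+2\varphi(x)\varphi(y).
\end{equation}
On $A\in\Pih$, apply this with $x=\lh_A-\lambda_A$ and $y=(\lambda_A-\fs)+(\fh-\lh_A)$. As $|y|\le H+1$, we have $\varphi(y)\le Cy^2$, and so
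\begin{equation}\label{eq:decomp}
\cE[\fh]\le C\sum_{A\in\Pih}\Big(w_A\varphi(\lh_A-\lambda_A)+w_Ao_A^2+\int_A(\fh-\lh_A)^2\dd W\Big).
\end{equation}
We call these terms the \emph{estimation}, \emph{approximation} and \emph{optimization errors} of the leaf. Each will be bounded in terms of the deterministic cost
\[
G_A=\frac{\tau p_A^+}{\sqrt{(\tau+p_A^+)(\tau+p_A^-)}}
\]
and one random variable. Let $P_A,Q_A$ be the conditional distributions on $A$, and let $\widehat P_A,\widehat Q_A$ be the empirical distributions of the observations in $A$. With suprema over boxes, define
\begin{gather*}
\eps_A=\sup_R|\widehat P_A(R)-P_A(R)|+\sup_R|\widehat Q_A(R)-Q_A(R)|,\\
\Xi_A=1+\big|\sqrt{n_A}-\sqrt{NP(A)}\big|+\big|\sqrt{m_A}-\sqrt{NQ(A)}\big|+\sqrt{k_A}\,\eps_A,
\end{gather*}
where $\eps_A=0$ if $k_A=0$. Lemma~\ref{lem:xi} shows that $\Xi_A$ is sub-Gaussian, uniformly in $A$, $P$ and $Q$.

\subsection{Estimation Error}

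The first bound needs no condition on the masses of the cell.

\begin{theorem}[Estimation error]\label{thm:est}
Every cell $A$ satisfies $w_A\varphi(\lh_A-\lambda_A)\le C\,\Xi_A^6G_A$.
\end{theorem}

Note that $G_A\le\tau e^{|\lambda_A|/2}$. A leaf therefore pays for its own ratio, whereas the uniform bound of \citet{LG} charges every leaf $e^{B/2}/N$, with $B$ the global clipping threshold.

\subsection{Approximation Error}

The rule \eqref{eq:rule} stops when the bias has fallen to the same scale.

\begin{theorem}[Approximation error]\label{thm:app}
Under Assumption~\ref{as:smooth}, every $A\in\Pih$ satisfies $w_Ao_A^2\le C\,\Xi_A^2G_A$.
\end{theorem}

\subsection{Optimization Error}

The next theorem is deterministic. It applies to any sequence of partitions, with no restriction on leaf sizes.

\begin{theorem}[Empirical-risk comparison]\label{thm:decrease}
Let $\fh_0=0$ and $\fh_{t+1}=\fh_t+\nu\sum_{R\in\Pi_t}\theta_t(R)\one_R$, where $0<\nu\le1$. If $|g|\le B$ and $g$ is constant on every leaf of $\Pi_0,\dots,\Pi_{K-1}$, then
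\[
\RN[\fh_K]\le\RN[g]+e^{-\nu K}\sinh(B/2).
\]
\end{theorem}

The proof follows the part $g_t$ of $g$ that pointwise Newton steps would not yet have fitted, and shows that $\RN[\fh_t+g_t]$ is nonincreasing. Lemma~9 of \citet{LG} covers the case where $\fh_t$ is also constant on the observations in each leaf, which generally fails once different trees make different splits.

Theorem~\ref{thm:decrease} has a direct consequence for their procedure. Their progress assumption is used only to bound $\RN[\fh_K]-\RN[g]$ for an $L$-leaf comparison tree $g$. Start each tree from the partition of $g$, and grow it by their unconstrained greedy rule to at most $2L$ leaves. Their Theorem~5 then holds without the progress assumption, with $e^{-\nu K}\sinh(B/2)$ as its optimization term. If the allowed split points cut $\R^d$ into at most $L$ boxes, it is enough to start from the root and also perform splits of zero gain. For $d=1$ and such a grid their algorithm needs no change at all, since in an interval with no split of positive gain all nonempty bins have the same Newton value.

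For $d\ge2$ some change is necessary, because of the familiar XOR obstruction. On $\{0,1\}^2$, let $P$ give mass $3/8$ to each diagonal point and $1/8$ to the others, and let $Q$ do the reverse. Their distributional assumptions hold. By the local central limit theorem, the two samples have equal coordinate sums with probability at least $c/N$. On this event all gains at the root and the root value vanish. Their algorithm then returns $0$ for any tuning, with excess risk $1-\sqrt3/2$. Without the progress assumption, their Corollary~6 would thus fail at $\delta=c/(2N)$.

To allow heavy tails we need a population bound on each leaf.

\begin{theorem}[Optimization error]\label{thm:opt}
Under Assumption~\ref{as:smooth} and \eqref{eq:tuning}, for every choice of admissible splits and every $A\in\Pih$,
\[
\int_A(\fh-\lh_A)^2\dd W\le C\,\Xi_A^8G_A .
\]
\end{theorem}

\subsection{Unified Bounds, Optimality, and Model Selection}

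A cell $A$ of level $0$ is divided into $O((1+p_A^-/\tau)^{1-\gamma})$ leaves on average. This leads to the quantity
\[
\Psi(\tau)=\sum_{A\in\cD_0}G_A\,(1+p_A^-/\tau)^{1-\gamma}.
\]

\begin{theorem}[Unified finite-sample bound]\label{thm:main}
Under Assumption~\ref{as:smooth} and \eqref{eq:tuning}, the output of Algorithm~\ref{alg} satisfies
\[
\E\,\cE[\fh]\le C\,\Psi(\tau).
\]
If Assumption~\ref{as:ratio} also holds, then for every $0<\delta<1$, with probability at least $1-\delta$,
\begin{equation}\label{eq:hp}
\cE[\fh]\le C\,\Psi(\tau)+Cz\,N^{-\frac{2s+1}{2s+2}}\log^6(N/\delta).
\end{equation}
\end{theorem}

To make the bound explicit, put
\begin{equation}\label{eq:rho}
\sigma=\frac{\zeta}{\kappa\ab},\qquad
\rho=\min\Big\{\frac1{1+\sigma},\ \frac{2s+1}{2s(1+\sigma)+2}\Big\}.
\end{equation}
We use the conventions $0/0=0$ and $x/0=\infty$ for $x>0$.

\begin{corollary}[Explicit convergence rates]\label{cor:rate}
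Let Assumptions~\ref{as:ratio}--\ref{as:smooth} and \eqref{eq:tuning} hold, with $z\le N/2$.
\begin{enumerate}
\item[(i)] If
\begin{equation}\label{eq:regular}
\frac{2\zeta}{\kappa}+\frac{(\ab-1/2)_+}{s}<1,
\end{equation}
then $\E\,\cE[\fh]\le C(z/N)^{\gamma}$.
\item[(ii)] Otherwise $\rho\le\gamma$ and $\E\,\cE[\fh]\le C(z/N)^\rho\log N$. The factor $\log N$ can be omitted if $\rho\notin\{\gamma,1/2\}$.
\end{enumerate}
The same bounds hold for $\cE[\fh]$ with probability at least $1-\delta$, after adding the last term of \eqref{eq:hp}.
\end{corollary}

Under the distributional assumptions of \citet{LG}, condition \eqref{eq:regular} holds for large $s$ and $\kappa$. The rate \eqref{eq:LG} then improves to $N^{-\gamma}$ for constant $z$, and to $(\log N/N)^\gamma$ when every tree is grown greedily. Our deviation term has a higher power of $\log(1/\delta)$ than theirs. If $\ab<s+1/2$ and $z\le C\log N$, however, it is negligible for all $\delta\ge\exp(-N^c)$.

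For $d\ge2$ we have $\ab\le1/2$. We may then take $s=0$, and \eqref{eq:regular} reads $\kappa>2\zeta$. For example, a Lipschitz log ratio is estimated at rate $N^{-2/(2+d)}$ as soon as the inputs have a moment of order greater than two. The same rate holds for any two nondegenerate Gaussians, with $\zeta=2$.

Let $\mathcal P$ be the class of pairs satisfying Assumptions~\ref{as:ratio}--\ref{as:smooth} with given constants.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
For all sufficiently large $N$, with the infimum taken over all estimators,
\[
\inf_{\tilde f}\sup_{(P,Q)\in\mathcal P}\E\,\cE[\tilde f]\ \ge\ cN^{-\min\{\gamma,\rho\}}.
\]
In the one case where $s=0$, $\ab>1/2$ and $\sigma<1$, the right-hand side is to be replaced by $cN^{-1/2}(\log N)^{-\kappa/\zeta}$.
\end{theorem}

Hence the minimax exponent is $\min\{\gamma,\rho\}$ for all values of the parameters. For constant $z$, Algorithm~\ref{alg} is optimal up to a constant under \eqref{eq:regular}, and also whenever $\rho\notin\{\gamma,1/2\}$. If the left-hand side of \eqref{eq:regular} exceeds one, then $\rho<\gamma$ and no estimator has rate $N^{-\gamma}$. The tails of the ratio can affect the exponent only if $d=1$ and $\alpha_1>1/2$.

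Finally, we select $\alpha$ and $\zeta$ from the data. Let $J=\lceil\log N\rceil$. Run Algorithm~\ref{alg}, with common tuning parameters as in Corollary~\ref{cor:rate}, for each $\alpha'\in\{1/J,2/J,\dots,1\}^d$ and $\zeta'\in\{1/J,2/J,\dots,J\}$. Apply $\Clip_B$ to each output for $B=1,\dots,J$. This gives $J^{d+3}$ candidates. Let $\Rv$ be the empirical risk on two independent validation samples of size $N$, and let $\fh^{\rm val}$ be a candidate minimizing
\[
\Rv[f]+\pen(f),\qquad \pen(f)=4e^{B/2}\,\frac{\log(J^{d+3}N)}{N},
\]
where $B$ is the clipping level of $f$.

\begin{theorem}[Validation selection]\label{thm:val}
Under Assumptions~\ref{as:ratio}--\ref{as:smooth} and \eqref{eq:regular}, $\E\,\cE[\fh^{\rm val}]\le C(z/N)^\gamma$ for all sufficiently large $N$.
\end{theorem}

\section{Related Work and Discussion}\label{sec:related}

We place these results in the literature on density ratios and on boosting, and then list what remains open.

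\subsection{Direct Density Ratio Estimation}

The closest work is \citet{LG}, from which we take the setting, the smoothness class and the Newton update. The use of this risk for additive tree models of a density ratio goes back to \citet{Awaya}. \citet{Xu} introduced a similar local H\"older class and obtained rates with logarithmic factors for neural networks, assuming a sub-exponential ratio and sub-exponential inputs. \citet{Kpotufe17} studies local count ratios for Lipschitz density ratios. \citet{HM} obtain pointwise rates, and integrated rates on compact sets, without logarithms and for every order of smoothness. They assume locally bounded densities and ratio, and a lower bound on the local mass of the denominator. Our results cover smoothness at most one, but concern a risk over all of $\R^d$ and impose no bounds on densities.

Two features of the base partition come from regression. \citet{KKW06,KKW09} showed that a moment of order above twice the smoothness can replace bounded support if the resolution varies with the distance from the origin. Our condition $\kappa>2\zeta$ is the analogue of theirs. Balancing a local count against a local diameter is also standard; see \citet{Kpotufe11}. What is specific here is the use of the smaller of two counts and its interaction with the Hellinger weight, which produces the transition at $\ab=1/2$.

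\subsection{Theory of Boosting Algorithms and Trees}

Up to scaling, \eqref{eq:newton} is the update of Gentle AdaBoost \citep{FHT}, and $\lh_A$ is a variant of the smoothed leaf value of \citet{SS}. Forced splits and minimum leaf sizes are standard options of the LightGBM software \citep{Ke}.

\citet{BC} prove consistency of gradient boosting with weak learners built on a fixed grid. \citet{Zoz} give optimization rates for Newton boosting in terms of an angle or an edge of the weak learners along the trajectory. Rates for greedy trees typically assume a sufficient decrease in impurity or a related gain condition \citep{MW,VW}, and \citet{Tan} prove lower bounds for XOR-type targets in high dimension. We avoid such conditions by changing how trees are started. In our analysis the forced splits supply the approximation power. The greedy splits are shown to preserve the rate, and we make no claim that they improve it.

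\subsection{Future Work}

\begin{itemize}
\item We do not determine the rate, at a fixed confidence level, of the unmodified algorithm of \citet{LG} on an arbitrary fine grid.
\item Outside \eqref{eq:regular}, a logarithmic gap remains when $\rho\in\{\gamma,1/2\}$. The power of the logarithm in \eqref{eq:hp} and the dependence of the constants on $H_0$ have not been optimized.
\item The practical effect of the rule \eqref{eq:rule} has not been tested numerically.
\end{itemize}

\appendix
\section{Proofs}\label{sec:proofs}

When a single cell $A$ is under discussion, we drop the subscript $A$ from its scalar quantities.

\subsection{Proof of the Estimation Error}

We first record the moments of $\Xi_A$. In the \emph{Poisson model}, the two sample sizes are independent Poisson variables of mean $N$.

\begin{lemma}\label{lem:xi}
In both the original and the Poisson model, $\E\,\Xi_A^x\le(Cx)^{x/2}$ for every cell $A$ and every $x\ge1$.
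\end{lemma}

\begin{proof}
For a binomial or Poisson count $n$ of mean $a$, Chernoff's bound shows that the probability of a deviation to $y$ or beyond, on either side of $a$, is at most $\exp(-y\log(y/a)+y-a)\le\exp(-(\sqrt y-\sqrt a)^2)$. So $\PP\{|\sqrt n-\sqrt a|\ge t\}\le2e^{-t^2}$.

Given $n$ and $m$, the observations in $A$ are independent samples from $P_A$ and $Q_A$. For $n$ independent observations, the expected uniform deviation of the empirical measure over a class of VC dimension $v$ is at most $C\sqrt{v/n}$ \citep[Theorem~8.3.23]{Vershynin}. Boxes have VC dimension $2d$. By the bounded differences inequality, the deviation exceeds its mean by $t/\sqrt n$ with probability at most $e^{-2t^2}$. Hence $\sqrt k\,\eps$ is also sub-Gaussian, with a constant depending only on $d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
Put $a=NP(A)$, $b=NQ(A)$, $U=a\vee b$, $V=a\wedge b$, $n'=n\vee1$ and $m'=m\vee1$. Since $z\ge1$,
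\begin{equation}\label{eq:Glow}
NG=\frac{zU}{\sqrt{(z+U)(z+V)}}\ge\frac{U}{\sqrt{(1+U)(1+V)}}.
\end{equation}
If $U<1$, then $\sqrt{n'}\le\Xi$ and $\sqrt{m'}\le\Xi$, so
\[
Nw\,\varphi(\lh-\lambda)\le\tfrac12\big(a\sqrt{m'/n'}+b\sqrt{n'/m'}\big)\le U\Xi\le2\Xi NG .
\]
Let $U\ge1$. We have $|\sqrt{n'}-\sqrt a|\le\Xi$ and $\sqrt{1+a}\le\Xi+\sqrt n\le2\Xi\sqrt{n'}$. Therefore
\[
\sqrt a\,\varphi\Big(\log\frac{n'}a\Big)=\frac{(\sqrt{n'}-\sqrt a)^2}{2\sqrt{n'}}\le\frac{\Xi^3}{\sqrt{1+a}},
\]
and likewise for $m'$ and $b$. Since $\lh-\lambda=\log(n'/a)-\log(m'/b)$ and $\varphi$ is even, \eqref{eq:phi} gives
\[
Nw\,\varphi(\lh-\lambda)\le2\Xi^6\Big(\frac{\sqrt b}{\sqrt{1+a}}+\frac{\sqrt a}{\sqrt{1+b}}+\frac1{\sqrt{(1+a)(1+b)}}\Big)\le6\Xi^6\sqrt{\frac U{1+V}} .
\]
By \eqref{eq:Glow}, this is at most $6\sqrt2\,\Xi^6NG$.
\end{proof}

\subsection{Proof of the Approximation Error}

\begin{proof}[Proof of Theorem~\ref{thm:app}]
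Since $p^-/(\tau+p^-)\le p^+/(\tau+p^+)$, every cell satisfies
\begin{equation}\label{eq:wG}
\frac{w}{1+p^-/\tau}\le G .
\end{equation}
Also $\sqrt{Np^-}\le\sqrt k+\Xi$, so $z+Np^-\le z+2k+2\Xi^2\le2\Xi^2(z+k)$. Together these give
\begin{equation}\label{eq:count}
w\,\frac z{z+k}\le2\Xi^2G .
\end{equation}
A leaf of $\Pih$ at level $\ell$ has $k<z4^\ell$, hence $z+k\le2z4^\ell$. By \eqref{eq:osc},
\begin{equation}\label{eq:bias}
o^2\le2H^2\frac z{z+k}.
\end{equation}
Multiply by $w$ and apply \eqref{eq:count}.
\end{proof}

\subsection{Proof of the Optimization Error}

Let $T(y)=y-2\nu\tanh(y/2)$. This map is odd. For $x>0$ we have $0<x-\nu\tanh x<x$, and $\log\sinh$ is concave with derivative $\coth$. Hence $\log\sinh(x-\nu\tanh x)\le\log\sinh x-\nu$. The iterates of $T$ therefore satisfy
\begin{equation}\label{eq:scalar}
|T^K(y)|/2\le\sinh(|T^K(y)|/2)\le e^{-\nu K}\sinh(|y|/2).
\end{equation}
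We also use that $y\mapsto2\tanh(y/2)$ is increasing and $1$-Lipschitz.

\begin{proof}[Proof of Theorem~\ref{thm:decrease}]
Put $g_t=T^t\circ g$. Fix a leaf $R\in\Pi_t$ that contains an observation. Let $y_0$ be the value of $g_t$ on $R$, and let $\xi=\log(a_t(R)/b_t(R))\in[-\infty,\infty]$. For a constant $y$, the contribution of $R$ to $\RN[\fh_t+y]$ is $\frac12a_t(R)e^{-y/2}+\frac12b_t(R)e^{y/2}$. It does not increase as $y$ moves from $y_0$ toward $\xi$. On $R$,
\[
\fh_{t+1}+g_{t+1}-\fh_t=y_0+2\nu\big(\tanh(\xi/2)-\tanh(y_0/2)\big),
\]
which lies between $y_0$ and $\xi$. Thus $\RN[\fh_t+g_t]$ is nonincreasing, and $\RN[\fh_K+g_K]\le\RN[g]$. The case $g=0$ gives $\RN[\fh_K]\le1$. Consequently,
\[
\RN[g]\ge e^{-\|g_K\|_\infty/2}\,\RN[\fh_K]\ge\RN[\fh_K]-\|g_K\|_\infty/2,
\]
and \eqref{eq:scalar} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
By \eqref{eq:count}, it suffices to show that
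\begin{equation}\label{eq:optgoal}
\frac1w\int_A(\fh-\lh)^2\dd W\le C\,\Xi^6\frac z{z+k}.
\end{equation}
The left-hand side is at most $1$ because of clipping. This settles the case $k=0$, so let $k\ge1$.

\emph{Step 1: comparison with the scalar recursion.} Put $c_t=T^t(\lh)$ and $v_t=\fh_t+c_t-\lh$ on $A$, so that $v_0=0$. By \eqref{eq:scalar} and \eqref{eq:tuning}, $c_K^2\le e^{-2\nu K}e^{|\lh|}\le1/k$. Hence
\begin{equation}\label{eq:reduce}
(\fh-\lh)^2\le(v_K-c_K)^2\le2v_K^2+2/k .
\end{equation}
For a leaf $R\subseteq A$ of $\Pih_t$, set
\[
a'=\E_{\widehat P_A}[\one_Re^{-v_t/2}],\qquad b'=\E_{\widehat Q_A}[\one_Re^{v_t/2}],\qquad y=\log(a'/b').
\]
Admissibility gives $\widehat P_A(R)\ge\eta$ and $\widehat Q_A(R)\ge\eta$. In particular $y$ is finite, and $A$ contains at most $1/\eta$ leaves. Since $\lh=\log(n/m)$, we have $\log(a_t(R)/b_t(R))=c_t+y$. So $v_{t+1}-v_t$ takes on $R$ the value
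\begin{equation}\label{eq:increment}
\Delta_t(R)=2\nu\Big(\tanh\frac{c_t+y}2-\tanh\frac{c_t}2\Big),
\end{equation}
which lies between $0$ and $\nu y$.

Until $A$ is first split, $y=0$ and $v_t$ remains zero. Thus at most $K_1/\eta$ of the numbers $\Delta_t(R)$ are nonzero. If $k<z^4$, no split is admissible, so $v_K=0$. Then \eqref{eq:optgoal} follows from \eqref{eq:reduce} and $1/k\le2z/(z+k)$.

From now on $k\ge z^4$, so $z/k\le2z/(z+k)$. By the definition of $\Xi$ and by \eqref{eq:bias},
\begin{equation}\label{eq:small}
z\eps^2+o^2\le C\,\Xi^2z/k .
\end{equation}
If $4z(\eps+o)>1$, then $1\le(4z(\eps+o))^6\le C\Xi^6z^9/k^3\le C\Xi^6z/k$, and \eqref{eq:optgoal} holds. We may therefore assume that $4z(\eps+o)\le1$.

\emph{Step 2: the total size of the increments.} Define
\[
\Phih(v)=\tfrac12\E_{\widehat P_A}e^{-v/2}+\tfrac12\E_{\widehat Q_A}e^{v/2},\qquad
S_t=\sum_{t'<t}\ \sum_{R\in\Pih_{t'},\,R\subseteq A}|\Delta_{t'}(R)| .
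\]
The function $v_t$ is a combination of indicators of boxes whose coefficients have absolute sum at most $S_t$. We show by induction that $S_t\le1$, starting from $S_0=0$.

Suppose that $S_{t-1}\le1$. At each iteration $t'<t$ we then have $|v_{t'}|\le1$, so $\sqrt{a'b'}\ge\eta e^{-1/2}\ge\eta/2$ on each leaf $R$. With $\Delta=\Delta_{t'}(R)$, the contribution of $R$ to $\Phih$ decreases by
\[
\sqrt{a'b'}\Big(\cosh\frac y2-\cosh\frac{y-\Delta}2\Big)
\ge\frac\eta{16}\big(y^2-(y-\Delta)^2\big)\ge\frac\eta{16}\,y\Delta\ge\frac{\eta\Delta^2}{16\nu},
\]
because $\Delta$ lies between $0$ and $\nu y$. Sum over leaves and iterations. The Cauchy--Schwarz inequality and \eqref{eq:tuning} give
\begin{equation}\label{eq:energy}
S_t^2\le\frac{16\nu K_1}{\eta^2}\big(1-\Phih(v_t)\big)\le16z\big(1-\Phih(v_t)\big).
\end{equation}
Since $\mathrm dP_A/\mathrm dQ_A=e^{\fs-\lambda}$, every box satisfies $|P_A(R)-Q_A(R)|\le1-e^{-o}\le o$. Using $e^x\ge1+x$, we obtain
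\[
1-\Phih(v_t)\le\tfrac14\big(\E_{\widehat P_A}v_t-\E_{\widehat Q_A}v_t\big)\le\tfrac14(\eps+o)S_t .
\]
Hence $S_t\le4z(\eps+o)\le1$, which completes the induction. Writing $v=v_K$ and $S=S_K$, we conclude that $S\le1$, that \eqref{eq:energy} holds at $t=K$, and that $\Phih(v)\le1$.

\emph{Step 3: passage to the population.} Define $\Phi$ like $\Phih$, with $P_A,Q_A$ in place of $\widehat P_A,\widehat Q_A$. A product of indicators of boxes is the indicator of a box. Expanding the exponential therefore writes $e^{\pm v/2}-1$ as a series of such indicators, with coefficients of absolute sum at most $e^{S/2}-1\le S$. It follows that
\begin{equation}\label{eq:transfer}
|\Phih(v)-\Phi(v)|\le\eps S/2 .
\end{equation}
As in \eqref{eq:excess}, with $\Phi_*=W(A)/w$,
\[
\Phi(v)=\Phi_*+\frac1w\int_A\varphi(v+\lambda-\fs)\dd W .
\]
The same identity at the zero function gives $1\le\Phi_*\cosh(o/2)$, so $\Phi_*\ge1-o^2/8$. Now \eqref{eq:energy} and \eqref{eq:transfer} yield $S^2\le2zo^2+8z\eps S$. Thus $S\le8z\eps+\sqrt{2z}\,o$ and $\eps S\le9z\eps^2+o^2/2$. Using \eqref{eq:transfer} again, with $\Phih(v)\le1$,
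\[
\frac1w\int_A(v+\lambda-\fs)^2\dd W\le8(\Phi(v)-\Phi_*)\le4\eps S+o^2\le36z\eps^2+3o^2 .
\]
Since $|\lambda-\fs|\le o$, the bound \eqref{eq:optgoal} follows from \eqref{eq:reduce} and \eqref{eq:small}.
\end{proof}

\subsection{Proofs of the Unified Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $A\in\cD_\ell$, put
\[
Y_A=\Xi_A^8G_A,\qquad Z_A=\one\{k_A\ge z4^\ell\}\sum_{A'\text{ child of }A}Y_{A'} .
\]
Each leaf of $\Pih$ has level $0$ or is the child of a cell satisfying \eqref{eq:rule}. Such a cell has level at most $\log_4N$. By \eqref{eq:decomp} and Theorems~\ref{thm:est}, \ref{thm:app} and \ref{thm:opt}, we have $\cE[\fh]\le CZ$, where
\begin{equation}\label{eq:Z}
Z=\sum_{A\in\cD_0}Y_A+\sum_{0\le\ell\le\log_4N}\ \sum_{A\in\cD_\ell}Z_A .
\end{equation}

\emph{Expectation.} This part applies to both the original and the Poisson model. By Lemma~\ref{lem:xi}, the first sum has mean at most $C\Psi(\tau)$. Fix $A_0\in\cD_0$, write $p^\pm=p^\pm_{A_0}$ and $y=p^-/\tau$, and assume by symmetry that $p^-=Q(A_0)$. Every cell $A'\subseteq A_0$ has $|\lambda_{A'}-\lambda_{A_0}|\le H$, so
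\[
G_{A'}\le\tau e^{|\lambda_{A'}|/2}\le C\tau\sqrt{p^+/p^-}.
\]
For $t\ge2$, the bound $\E[m_A(m_A-1)]\le(NQ(A))^2$ gives $\PP\{m_A\ge t\}\le2(NQ(A)/t)^2$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:xi}, a cell $A\subseteq A_0$ of level $\ell$ therefore satisfies
\[
\E Z_A\le C\tau\sqrt{p^+/p^-}\,\min\Big\{1,\frac{Q(A)}{\tau4^\ell}\Big\}.
\]
The minima sum to at most $C\min\{2^{\ell/\ab},y4^{-\ell}\}$ over the cells of level $\ell$ in $A_0$. Moreover,
\[
\sum_{\ell\ge0}\min\{2^{\ell/\ab},y4^{-\ell}\}\le Cy(1+y)^{-\gamma}.
\]
For $y\le1$ this follows from the second entry alone. For $y>1$, split the sum at $4^\ell=y^\gamma$, where both entries equal $y^{1-\gamma}$. The cells in $A_0$ thus contribute at most
\[
Cw_{A_0}(1+y)^{-\gamma}\le CG_{A_0}(1+y)^{1-\gamma},
\]
by \eqref{eq:wG}. Summing over $A_0$ proves that $\E Z\le C\Psi(\tau)$.

\emph{Deviation.} Jensen's inequality gives $P(A)^{1+s}/Q(A)^s\le\E_Q[\one_A(\rs)^{1+s}]=\E_P[\one_A(\rs)^s]$, and similarly with $P$ and $Q$ exchanged. Hence, at every level,
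\begin{equation}\label{eq:renyi}
\sum_{A\in\cD_\ell}p_A^+(p_A^+/p_A^-)^s\le M .
\end{equation}
In particular $p_A^+\le M^{1/(1+s)}(p_A^-)^{s/(1+s)}$, so
\[
G_A\le\tau\sqrt{\frac{p_A^+}{N^{-1}+p_A^-}}\le\Gamma:=\tau(MN)^{1/(2+2s)} .
\]
Also $\sum_{A\in\cD_\ell}G_A\le\sum_{A\in\cD_\ell}p_A^+\le2\le N\Gamma$.

Work first in the Poisson model, and let $x=\log(30N^3/\delta)$. The variables in \eqref{eq:Z} form at most $2+\log_4N\le2N$ families, namely $(Y_A)_{A\in\cD_0}$ and the $(Z_A)_{A\in\cD_\ell}$. Let $(U_A)$ be one of them. Its members are independent, because they depend on the observations in disjoint cells. Lemma~\ref{lem:xi} and the last two bounds give $\sum_A\E U_A^x\le N(Cx^4\Gamma)^x$. With $b=eCx^4\Gamma$, Markov's inequality shows that all $U_A$ are at most $b$, except with probability $Ne^{-x}$. Since $e^u\le1+2u$ on $[0,1]$, Chernoff's method gives
\[
\PP\Big\{\sum_A(U_A\wedge b)>2\sum_A\E U_A+bx\Big\}\le e^{-x}.
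\]
Thus $Z\le C\Psi(\tau)+C\Gamma x^5\log N$, except with probability $2N(N+1)e^{-x}$.

The original model is the Poisson model conditioned on both sample sizes being $N$. By Stirling's formula, this event has probability at least $1/(e^2N)$. The failure probability in the original model is therefore at most $2e^2N^2(N+1)e^{-x}\le\delta$. This proves \eqref{eq:hp}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
It suffices to bound $\Psi(\tau)$. For $\beta\ge0$, put
\[
\vartheta(\beta)=(\beta-1/2)_+/s,\qquad F(\beta)=(1+\sigma)\beta+\vartheta(\beta)-1 .
\]
The function $F$ is strictly increasing where it is finite, and $\rho$ is the largest $\beta$ with $F(\beta)\le0$. Also
\[
(2\ab+1)F(\gamma)=\frac{2\zeta}\kappa+\frac{(\ab-1/2)_+}s-1,
\]
so \eqref{eq:regular} is equivalent to $F(\gamma)<0$.

Fix $\beta\in[0,\gamma]$ such that $\vartheta=\vartheta(\beta)\le1-\beta$. The last condition holds whenever $F(\beta)\le\sigma\beta$. For $A\in\cD_0$, let $x=\tau/(\tau+p^+)$ and $y=\tau/(\tau+p^-)$, so that $x\le y\le1$. The term of $\Psi(\tau)$ indexed by $A$ is $\psi=p^+x^{1/2}y^{\gamma-1/2}\le p^+x^{1/2}y^{\beta-1/2}$. If $\beta\le1/2$, this is at most $p^+x^\beta$. If $\beta>1/2$, we use $y\le\tau/p^-$. Since $x\le\tau/p^+$, in both cases
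\[
\psi\le\tau^\beta(p^+)^{1-\beta-\vartheta}\big(p^+(p^+/p^-)^s\big)^{\vartheta}.
\]
Shell $i$ contains at most $C2^{i\kappa\sigma}$ cells of level $0$. By Assumption~\ref{as:input}, their masses $p^+$ sum to at most $C2^{-i\kappa}$. H\"older's inequality with weights $\beta$, $1-\beta-\vartheta$ and $\vartheta$, together with \eqref{eq:renyi}, bounds the contribution $\Psi_i$ of this shell:
\begin{equation}\label{eq:shell}
\Psi_i\le C\tau^\beta\,2^{i\kappa\sigma\beta}\,2^{-i\kappa(1-\beta-\vartheta)}=C\tau^\beta2^{i\kappa F(\beta)} .
\end{equation}

If $F(\gamma)<0$, take $\beta=\gamma$ and sum the geometric series. This proves (i). Otherwise $\rho\le\gamma$. Taking $\beta=\rho$ when $2^{i\kappa}\le1/\tau$, and $\beta=0$ for the other shells, gives $\Psi(\tau)\le C\tau^\rho\log N$. If moreover $\rho\notin\{\gamma,1/2\}$, then $F(\beta)=F'(\rho)(\beta-\rho)$ near $\rho$, with $F'(\rho)>0$. For a small fixed $t>0$, both $\beta=\rho\pm t$ are then allowed in \eqref{eq:shell}. Hence $\Psi_i\le C\tau^\rho\min_\pm(\tau2^{i\kappa F'(\rho)})^{\pm t}$, and these bounds sum to at most $C\tau^\rho$.
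\end{proof}

\subsection{Proof of the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use Assouad's method \citep[Chapter~2]{Tsybakov}. Let $u\ge1$, $b\ge0$ and $0<h,\pi\le1/2$, and put $I=\lceil16N\pi e^{-b}h^2\rceil$. We claim that, for a sufficiently small constant $c_1$, the conditions
\begin{equation}\label{eq:lbcond}
\pi\max\{u^\kappa,e^{sb}\}\le c_1,\qquad b+h+\pi\le c_1u^\zeta,\qquad I\le c_1(u^\zeta/h)^{1/\ab}
\end{equation}
imply that the minimax risk is at least $\pi e^{-b/2}h^2/128$.

\emph{Construction.} Let $\Lambda=4^{-\zeta}H_0u^\zeta$, and consider the metric $d_u(x,y)=\sum_j(|x^{(j)}-y^{(j)}|/u)^{\alpha_j}$. A grid in $[u/2,u]^d$ with spacing $u(4h/\Lambda)^{1/\alpha_j}$ in coordinate $j$ has at least $2^{-d}(\Lambda/(4h))^{1/\ab}$ points, at mutual distance at least $4h/\Lambda$. By \eqref{eq:lbcond}, we can choose $2I$ of them, denoted $x_i^\pm$ for $i\le I$. For $\omega\in\{-1,1\}^I$, set
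\[
P\{x_i^\pm\}=\frac\pi{2I},\qquad Q_\omega\{x_i^\pm\}=\frac{\pi e^{-b}}{2I}(1\pm\omega_ih),
\]
and place the remaining mass of each distribution at the origin.

\emph{Membership in $\mathcal P$.} The input moments sum to at most $2\pi u^\kappa$. The ratio lies in $[1-\pi,1]$ at the origin and in $[1/2,2e^b]$ at the other atoms. Its moments therefore sum to at most $1+\pi(2e^b)^s+(1-\pi)^{-s}+\pi2^s$. Both sums are at most $M$ for small $c_1$, since $M>2$.

Extend $\fs$ to $[-u/4,u/4]^d$ by its value at the origin, which lies in $[-2\pi,0]$. At the grid points, $\fs=b-\log(1\pm h)\in[b-2h,b+2h]$, and their distance from this cube is at least $1/4$. By \eqref{eq:lbcond}, $b+2h+2\pi\le\Lambda/4$. So $\fs$ is $\Lambda$-Lipschitz for $d_u$ where it has been defined, and McShane's formula $\inf_y\{\fs(y)+\Lambda d_u(\cdot,y)\}$ extends it to $\R^d$ with the same constant. On $[-u',u']^d$, Assumption~\ref{as:smooth} is trivial if $u'\le u/4$. For $u'>u/4$ it follows from
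\[
\Lambda u^{-\alpha_j}\le4^{-\zeta}H_0(4u')^{\zeta-\alpha_j}\le H_0(1+u')^\zeta(2u')^{-\alpha_j},
\]
where we used $\zeta\ge\alpha_j$.

\emph{Testing.} If $\omega$ and $\omega'$ differ in one coordinate, then
\[
\mathrm{KL}(Q_\omega^{\otimes N}\|Q_{\omega'}^{\otimes N})\le N\chi^2(Q_\omega\|Q_{\omega'})\le8N\pi e^{-b}h^2/I\le1/2 .
\]
The law of the first sample does not depend on $\omega$. By Pinsker's inequality, any guess of $\omega_i$ is wrong with probability at least $1/4$ when $\omega$ is uniform. The two possible values of $\fs(x_i^+)$ are at least $2h$ apart, so $|\tilde f(x_i^+)-\fs(x_i^+)|\ge h$ with probability at least $1/4$. Since $W\{x_i^+\}\ge\pi e^{-b/2}/(4I)$ and $\varphi(h)\ge h^2/8$, summing over $i$ proves the claim.

\emph{Choice of parameters.} Take $\pi=c_1u^{-\kappa}/32$. Each row below satisfies \eqref{eq:lbcond} for large $N$. Indeed, $Nu^{-\kappa}e^{-b}h^2\le(u^\zeta/h)^{1/\ab}$ in every row, because $\zeta/\ab=\kappa\sigma$, and the right-hand side tends to infinity.
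\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|lll|l}
 & u & e^b & h & \text{order of }\pi e^{-b/2}h^2\\ \hline
s\ge0 & u=1 & 1 & N^{-\gamma/2} & N^{-\gamma}\\
s\ge0 & u^{\kappa(1+\sigma)}=N & 1 & 1/2 & N^{-1/(1+\sigma)}\\
s>0 & u^{\kappa(1+\sigma+1/s)}=N & u^{\kappa/s} & 1/2 & N^{-(2s+1)/(2s(1+\sigma)+2)}\\
s=0 & u^\zeta=(2/c_1)\log N & N & 1/2 & N^{-1/2}(\log N)^{-\kappa/\zeta}
\end{array}
\]
The first three rows prove the theorem for $s>0$. For $s=0$, the first two suffice unless $\gamma>1/2$ and $\sigma<1$, and then the last row applies.
\end{proof}

\subsection{Proof for Model Selection}

\begin{proof}[Proof of Theorem~\ref{thm:val}]
\emph{An oracle inequality.} Condition on the training samples. Let $f,g$ be candidates, let $B$ be the larger of their clipping levels, and put $l_f=\frac12e^{-f(X)/2}+\frac12e^{f(X')/2}$ for independent $X\sim P$ and $X'\sim Q$. Then $|l_f-l_g|\le e^{B/2}$. The midpoint argument for convex losses \citep{BJM} gives
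\begin{align*}
\operatorname{Var}(l_f-l_g)&\le e^{B/2}\big(\E_P(e^{-f/4}-e^{-g/4})^2+\E_Q(e^{f/4}-e^{g/4})^2\big)\\
&=2e^{B/2}\big(\cR[f]+\cR[g]-2\cR[(f+g)/2]\big)\le2e^{B/2}(\cE[f]+\cE[g]).
\end{align*}
By Bernstein's inequality and $2\sqrt{xy}\le x/2+2y$, for each $t>0$, with probability at least $1-e^{-t}$,
\[
(\cR-\Rv)[f]-(\cR-\Rv)[g]\le\tfrac12(\cE[f]+\cE[g])+4e^{B/2}t/N .
\]
Fix $g$. Let $\Omega_f$ be the positive part of the left-hand side minus $\frac12(\cE[f]+\cE[g])+\pen(f)+\pen(g)$. Integrating over $t\ge\log(J^{d+3}N)$ gives $\E\Omega_f\le4e^{J/2}/(J^{d+3}N^2)$, so $\E\sum_f\Omega_f\le C/N$. The definition of $\fh^{\rm val}$ gives $\cE[\fh^{\rm val}]\le3\cE[g]+4\pen(g)+2\sum_f\Omega_f$. For a candidate $g$ with deterministic index, therefore,
\begin{equation}\label{eq:oracle}
\E\,\cE[\fh^{\rm val}]\le3\,\E\,\cE[g]+4\pen(g)+C/N .
\end{equation}

\emph{Choice of the candidate.} For large $N$, round each $\alpha_j$ down and $\zeta$ up to the grid. Assumption~\ref{as:smooth} still holds, \eqref{eq:regular} holds with a margin independent of $N$, and $\gamma$ changes by $O(1/\log N)$. The constants in the proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:rate}(i) stay bounded under this rounding. The corresponding output thus satisfies $\E\,\cE[\fh]\le C\tau^\gamma$. Take $g=\Clip_B\fh$. At each point, either $g=\Clip_B\fs$ or $|g-\fs|\le|\fh-\fs|$. Hence $\cE[g]\le\cE[\fh]+\cE[\Clip_B\fs]$. Since $qe^{B/2}\le pe^{-B/2}$ on $\{\fs>B\}$, and symmetrically on $\{\fs<-B\}$,
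\begin{equation}\label{eq:clip}
\cE[\Clip_B\fs]\le e^{-B/2}\big(P\{\fs>B\}+Q\{\fs<-B\}\big)\le Me^{-(s+1/2)B}.
\end{equation}

If $\ab<s+1/2$, take $B=\lceil(\log N)/(1+s)\rceil$. Then \eqref{eq:clip} and $\pen(g)$ are both $O(N^{-(2s+1)/(2s+2)}\log N)=o(N^{-\gamma})$.

Under \eqref{eq:regular}, the only other case is $s=0$, $\ab=\gamma=1/2$ and $\kappa>2\zeta$. By Assumption~\ref{as:input}, a cube of constant size has mass at least $1/2$ under both $P$ and $Q$. The continuous function $\fs$ therefore has absolute value at most $\log2$ somewhere in it. Assumption~\ref{as:smooth} then gives $|\fs(x)|\le C(1+\|x\|_\infty)^\zeta$, so the probabilities in \eqref{eq:clip} are at most $CB^{-\kappa/\zeta}$. With $B=\lceil\log(N/\log^2N)\rceil$, both $\cE[\Clip_B\fs]$ and $\pen(g)$ are $O(N^{-1/2})$.

In either case, \eqref{eq:oracle} completes the proof.
\end{proof}

\end{document}
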